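# Persistency at positive temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized roof duality minimizes a submodular relaxation of a pseudo-boolean function $f$ and returns a partial assignment that extends to a minimizer of $f$. This property is called persistency. We ask whether it has a counterpart for the Gibbs distribution proportional to $e^{-f}$, whose typical points may contradict the assignment.

We prove that it does. Give variable $i$ the margin $1+\xi_i$, where the $\xi_i$ are independent standard exponential variables. For every $f$, the margins can be coupled with an exact Gibbs sample so that the sample extends every autarky with these margins. No assumption is made on the degree, signs or interaction graph of $f$. Hence iterated generalized roof duality, with one random linear term added, labels part of an exact sample, and repeated runs bound the marginals from both sides. The theorem extends to variables with $q$ labels and to all variable-wise improving substitutions, when $\ln(q-1)$ is added to the margins. The constant $1$ cannot be lowered below $\ln 2$. We prove that the coupling exists, but give no algorithm for completing the sample.

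*Keywords:* Roof duality; Persistency; Gibbs distribution; MRF

## 1. Introduction

Let $f:\mathbf B^n\to\mathbf R$, with $\mathbf B=\{0,1\}$, be a pseudo-boolean function. In computer vision and statistical physics, $f$ is usually the energy of a Gibbs distribution

$$\mu_f(x)=\frac{e^{-f(x)}}{\sum_{v}e^{-f(v)}}. \tag{1}$$

Finding the most likely point is NP-hard. Roof duality [7] and its generalization to higher degree [10,11] solve a part of this problem: they label some of the variables, and the labels extend to a minimizer of $f$.

This guarantee says nothing about how likely the labels are. In this paper we study the following question:

> Can roof duality label part of an exact sample from $\mu_f$?

Ordinary persistency concerns the zero-temperature limit of $\mu_{\beta f}$, that is, $\beta\to\infty$. We are interested in fixed temperature and arbitrarily large $n$, where the number of competing configurations matters as much as their energy.

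The answer is yes, provided that the labels are certified with independent random margins. Our contributions are as follows.

1. For any function on a finite product set, a single Gibbs sample can be made consistent with all variable-wise improving substitutions that meet the margins (Theorem 6). The distribution of a margin depends only on the number of labels of its variable.
2. The iterative algorithm of Kahl and Strandmark [10], with one linear term added, therefore labels part of an exact sample (Corollary 10). Among the labels that a fixed relaxation certifies with a constant margin $\kappa\ge2$, the expected fraction lost is at most $e^{2-\kappa}$ (Proposition 12).
3. Among independent, identically distributed margins, ours have the best possible tail exponent, and their shift is within $1-\ln2<0.31$ of the best possible (Theorem 14).

### 1.1. Related work

Persistency of the quadratic roof dual is due to Hammer, Hansen and Simeone [7]; see also [4]. Kolmogorov [11] proved it for submodular and bisubmodular relaxations of arbitrary degree. Kahl and Strandmark [10] showed how to construct good relaxations for cubic and quartic functions, and to construct new ones as variables become fixed. Shekhovtsov, Swoboda and Savchynskyy [14] describe these and other methods, including dead-end elimination [5], in terms of improving substitutions. We use their language. All of these results concern minimizers.

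Random perturbations connect minimization with sampling in the perturb-and-MAP approach [13,8]. With unary perturbations, the perturbed minimizer is in general not a Gibbs sample. Exact samples can be obtained by a sequential rejection scheme, whose acceptance probability is exponentially small in the error of a bound on the log-partition function [8]. These methods also ask for minima of the perturbed energy, which are hard to find for general $f$.

The closest inequality to ours that we know is the Weibull bound of Balog et al. [3, Section 3.1]. It compares the reciprocal of a perturbed maximum with the reciprocal of the partition function. It is of the same kind as our Lemma 9 in the case of a single-point set $A$. Their proof, like ours and like that of the four functions theorem [1], removes one variable at a time.

Bounding chains [6,9] also produce partial samples, and box propagation [12] bounds marginals. Both rely on local tests, whereas a submodular relaxation can decide a large set of variables jointly. We do not claim that either approach dominates the other.

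### 1.2. A brief example

A natural first attempt is to accept a partial assignment if imposing it always lowers $f$ by at least a constant $\kappa$ per changed variable. Summing over the points mapped to a given point shows that a Gibbs sample then contradicts the assignment with probability at most $(1+e^{-\kappa})^n-1$. This is useful only when $\kappa$ exceeds $\ln n$, and no constant margin is enough. Let $\bar x_0=1-x_0$ and

$$f(x)=5\sum_{i=0}^{1000}x_i+20\,\bar x_0\sum_{j=1}^{1000}x_j. \tag{2}$$

The assignment $x=\mathbf 0$ has margin $5$. Nevertheless $\mu_f(x_0=1)\approx0.85$, because setting $x_0=1$ releases the other variables.

Now require the margin $\gamma_i=1+\xi_i$ for changing $x_i$. A variable $x_j$ with $j\ge1$ can be labelled $0$ whenever $\gamma_j\le5$, which has probability $0.98$. To label $x_0$ one must label all variables, and this requires

$$\gamma_0+\sum_{j\ge1}(\gamma_j-5)^+\le5,$$

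where $a^+=\max(a,0)$. The sum has mean about $18$, and the event has probability below $0.003$. The few large margins account for the entropy that a constant margin overlooks.

### 1.3. Outline

Section 2 formulates the problem and shows how submodular relaxations certify margins. Section 3 proves the main theorem. Section 4 applies it to generalized roof duality and to other persistency methods, and Section 5 gives a lower bound on the margins. We end with a discussion of what remains open.

## 2. Persistency with margins

We allow more than two labels, since this costs little. Let $\mathcal X=L_1\times\dots\times L_n$, where $L_i$ has $k_i+1\ge2$ elements. Let $f:\mathcal X\to\mathbf R$, and define $\mu_f$ by (1). The pseudo-boolean case is $k_i=1$.

### 2.1. Problem formulation

We identify a partial assignment with the set of points that extend it. A randomized method then produces a random subset of $\mathcal X$.

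**Definition 1.** A random set $K\subseteq\mathcal X$ is *persistent for sampling* if there is a joint distribution of $K$ and a point $X\sim\mu_f$ under which $X\in K$ almost surely.

The following criterion is the finite case of a theorem of Artstein [2].

**Lemma 2.** *A random set $K$ is persistent for sampling if and only if*

$$\mathbf P(K\subseteq A)\le\mu_f(A)\qquad\text{for all }A\subseteq\mathcal X. \tag{3}$$

**Proof.** Necessity is clear. For sufficiency, join a source to each set $C\subseteq\mathcal X$ by an arc of capacity $\mathbf P(K=C)$. Join $C$ to each of its points with infinite capacity, and each point $x$ to a sink with capacity $\mu_f(x)$. A finite cut with the points of $A$ on the source side has capacity at least $1-\mathbf P(K\subseteq A)+\mu_f(A)\ge1$. So there is a flow of value one, and it is the required joint distribution. □

### 2.2. Improving substitutions

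A *substitution* is a map $p(x)=(p_1(x_1),\dots,p_n(x_n))$ from $\mathcal X$ to itself with $p\circ p=p$. For margins $\gamma\in(0,\infty)^n$, put

$$d_\gamma(x,x')=\sum_{i:\,x_i\ne x_i'}\gamma_i .$$

**Definition 3.** A substitution $p$ is *$\gamma$-improving* if

$$f(p(x))+d_\gamma(x,p(x))\le f(x)\qquad\text{for all }x\in\mathcal X. \tag{4}$$

The set of points fixed by every $\gamma$-improving substitution is denoted by $K(\gamma)$.

**Lemma 4.** *The set $K(\gamma)$ is the image of a $\gamma$-improving substitution.*

**Proof.** By the triangle inequality, (4) is preserved under composition. Let $\pi$ be the composition, in any order, of all the finitely many $\gamma$-improving substitutions. Some power $p=\pi^N$ with $N\ge1$ is idempotent, and is therefore a $\gamma$-improving substitution. It fixes $K(\gamma)$.

Conversely, suppose that $p(x)=x$, and apply the factors of $\pi^N$ to $x$ one at a time. A factor that moves the current point strictly lowers $f$. Since we return to $x$, no factor moves it, and so $x\in K(\gamma)$. □

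### 2.3. Submodular relaxations

Let $\mathcal X=\mathbf B^n$. As in [10,11], a *relaxation* of $f$ is a function $g:\mathbf B^{2n}\to\mathbf R$ such that

$$g(x,\bar x)=f(x),\tag{A}$$

$$g\text{ is submodular},\tag{B}$$

$$g(x,y)=g(\bar y,\bar x).\tag{C}$$

Let $\mathbf S^n$ be the set of points $z=(x,y)$ in which no pair $(x_i,y_i)$ equals $(1,1)$. Such a point is a partial assignment. The pairs $(1,0)$ and $(0,1)$ give variable $i$ the labels $1$ and $0$, and $(0,0)$ leaves it unlabelled. We write $v\leftarrow z$ for the result of overwriting $v\in\mathbf B^n$ with the labels of $z$. We call $z$ a *$\gamma$-autarky* if the substitution $v\mapsto v\leftarrow z$ is $\gamma$-improving.

Margins are obtained by charging for each label:

$$g_\gamma(x,y)=g(x,y)+\frac12\sum_i\gamma_i(x_i+y_i). \tag{5}$$

The next proof is the autarky argument of [11] with this term carried along.

**Lemma 5** (Autarky with margins). *If $g$ satisfies (A)–(C), then every minimizer $z$ of $g_\gamma$ lies in $\mathbf S^n$ and is a $\gamma$-autarky.*

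**Proof.** Write $(x,y)^\dagger=(\bar y,\bar x)$. This operation exchanges the pairs $(0,0)$ and $(1,1)$ and fixes the other two. Since $(z\wedge z^\dagger)^\dagger=z\vee z^\dagger$, conditions (B) and (C) give $g(z\wedge z^\dagger)\le g(z)$. The point $z\wedge z^\dagger$ is obtained from $z$ by replacing each $(1,1)$ with $(0,0)$. As the margins are positive, minimality implies $z\in\mathbf S^n$.

Submodularity and minimality also give, for every $u$,

$$g_\gamma(u\vee z)\le g_\gamma(u)+g_\gamma(z)-g_\gamma(u\wedge z)\le g_\gamma(u). \tag{6}$$

Fix $v\in\mathbf B^n$, and let $v'=v\leftarrow z$ and $\delta=d_\gamma(v,v')$. The point $s=(v,\bar v)\vee z$ differs from $(v,\bar v)$ exactly where $v_i\ne v_i'$, and there it has the pair $(1,1)$. So (6) gives $g(s)+\delta/2\le f(v)$.

The point $s^\dagger$ has $(0,0)$ in those places, and $s^\dagger\vee z=(v',\bar v')$. A second use of (6) gives $f(v')+\delta/2\le g(s^\dagger)=g(s)$. Adding the two inequalities proves (4). □

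## 3. Persistency for sampling

### 3.1. Main result

From now on, except in Section 5, the margins are

$$\gamma_i=1+\ln k_i+\xi_i, \tag{7}$$

where the $\xi_i$ are independent and $\mathbf P(\xi_i>s)=e^{-s}$ for $s\ge0$.

**Theorem 6.** *For every $f:\mathcal X\to\mathbf R$, the set $K(\gamma)$ is persistent for sampling. Consequently, there is a joint distribution of the margins (7) and a point $X\sim\mu_f$ under which, almost surely,*

$$p(X)=X\qquad\text{for every $\gamma$-improving substitution }p.$$

The substitution may be chosen after the margins are seen, so a bound for each fixed $p$ would not suffice. We verify (3) for all substitutions together, by eliminating one variable at a time.

Summing the weights $e^{-f}$ over a variable preserves total mass, but can destroy (4). Taking their maximum preserves (4), but loses mass. The idea is to write the sum as a mixture of operations that each preserve (4).

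### 3.2. Flat functions

Let $0<\tau\le1$. We call $\Psi:[0,\infty)^2\to[0,\infty)$ *$\tau$-flat* if it is nondecreasing in both arguments and, for all $a,b,\lambda\ge0$,

$$\Psi(\lambda a,\lambda b)=\lambda\Psi(a,b),\qquad \Psi(a,\tau a)=\Psi(a,0).$$

Such a function ignores its second argument as long as that argument is at most $\tau$ times the first.

**Lemma 7.** *For $0<\tau\le1/e$, the function*

$$\Psi_\tau(a,b)=\max\{a,\ \min(b/\tau,\ ea)\}$$

*is $\tau$-flat and at most $ea$. The remainder*

$$\Psi_*(a,b)=a+b-\int_0^{1/e}\Psi_\tau(a,b)\,d\tau \tag{8}$$

*is $1/e$-flat.*

**Proof.** The claims about $\Psi_\tau$ are immediate. For $a>0$, the integrand equals $ea$ for $\tau\le b/(ea)$, then $b/\tau$ up to $\tau=b/a$, and $a$ beyond that point. Integration gives

$$\Psi_*(a,b)=\begin{cases}(1-1/e)\,a,& b\le a/e,\\ a+b\ln(b/a),& a/e\le b\le a,\\ b,& b\ge a,\end{cases}$$

and $\Psi_*(0,b)=b$. This function is continuous, nonnegative and homogeneous, and $\Psi_*(a,a/e)=\Psi_*(a,0)$. In the middle region its partial derivatives are $1-b/a\ge0$ and $1+\ln(b/a)\ge0$. So it is nondecreasing. □

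Next we extend flat functions to a label set $L$ with $k+1$ elements. For $a\in[0,\infty)^L$, let $a_{(0)}\ge\dots\ge a_{(k)}$ be its entries in decreasing order, and put

$$\widehat\Psi(a)=\frac1k\sum_{j=1}^k\Psi\big(a_{(0)},\,k\,a_{(j)}\big). \tag{9}$$

If $\Psi$ is flat, then $\widehat\Psi$ is nondecreasing and homogeneous. Lemma 7 gives

$$\int_0^{1/e}\widehat\Psi_\tau(a)\,d\tau+\widehat\Psi_*(a)=\sum_{l\in L}a_l,\qquad \widehat\Psi_\tau(a)\le e\sum_{l\in L}a_l. \tag{10}$$

For $S\subseteq L$, let $a^S$ denote $a$ with the entries outside $S$ set to zero.

**Lemma 8.** *Let $\Psi$ be $\tau$-flat, let $\emptyset\ne S\subseteq L$, and let $a,b\in[0,\infty)^L$. Suppose that*

$$a_l\le b_l\ \text{ for }l\in S,\qquad a_l\le\frac{\tau}{k}\max_{j\in S}b_j\ \text{ for }l\notin S.$$

*Then $\widehat\Psi(a)\le\widehat\Psi(b^S)$.*

**Proof.** By monotonicity we may assume equality in all the hypotheses. Since $\tau/k\le1$, the vectors $a$ and $b^S$ then have the same largest entry $M$, attained in $S$. Each $l\notin S$ contributes $\Psi(M,\tau M)$ to the sum (9) for $a$, and $\Psi(M,0)$ to the sum for $b^S$. These are equal, and the other terms coincide. □

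### 3.3. Eliminating a variable

It is convenient to work with weights. Put $t_i=e^{-\gamma_i}$. By (7), the variables $k_it_i$ are independent and uniform on $(0,1/e)$. For $w:\mathcal X\to[0,\infty)$, we say that a substitution $p$ *improves $w$* if, for all $x$,

$$w(x)\le c_p(x)\,w(p(x)),\qquad\text{where } c_p(x)=\prod_{i:\,p_i(x_i)\ne x_i}t_i. \tag{11}$$

For $w=e^{-f}$ this is (4). We write $w(A)=\sum_{x\in A}w(x)$.

**Lemma 9.** *For every $w:\mathcal X\to[0,\infty)$ and every $A\subseteq\mathcal X$,*

$$\mathbf P\big(\text{some substitution $p$ improves $w$ and has }p(\mathcal X)\subseteq A\big)\cdot w(\mathcal X)\le w(A). \tag{12}$$

**Proof.** We use induction on $n$. For $n=0$, the set $\mathcal X$ is a single point. The probability is then $1$ if $A=\mathcal X$ and $0$ otherwise, so (12) holds.

For $n\ge1$, write $\mathcal X=\mathcal X'\times L$, with $L=L_n$ and $k=k_n$. For $v\in\mathcal X'$, let

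$$W(v)=\big(w(v,l)\big)_{l\in L},\qquad A_v=\{l:(v,l)\in A\}.$$

For $0<\tau\le1/e$, let $\rho(\tau)$ be the probability in (12) when $t_n$ is fixed at $\tau/k$. Increasing $t_n$ weakens (11), so $\rho$ is nondecreasing. The probability to be bounded is

$$\bar\rho=e\int_0^{1/e}\rho(\tau)\,d\tau .$$

*Step 1.* We claim that every $\tau$-flat $\Psi$ satisfies

$$\rho(\tau)\sum_{v}\widehat\Psi\big(W(v)\big)\le\sum_v\widehat\Psi\big(W(v)^{A_v}\big). \tag{13}$$

Define

$$u(v)=\widehat\Psi(W(v)),\qquad A'=\big\{v:\ u(v)\le\widehat\Psi(W(v)^{A_v})\big\}.$$

Neither depends on $t_1,\dots,t_{n-1}$. Suppose that $t_n=\tau/k$ and that $p=(p',p_n)$ improves $w$ and has its image in $A$. Let $S=p_n(L)$, which is also the set of labels fixed by $p_n$.

Fix $v$, and put $b=c_{p'}(v)\,W(p'(v))$. By (11),

$$W(v)_l\le b_l\ \text{ for }l\in S,\qquad W(v)_l\le\frac\tau k\,b_{p_n(l)}\ \text{ for }l\notin S.$$

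Lemma 8 and homogeneity give

$$u(v)\le c_{p'}(v)\,\widehat\Psi\big(W(p'(v))^S\big). \tag{14}$$

This has two consequences. First, the right-hand side is at most $c_{p'}(v)\,u(p'(v))$, so $p'$ improves $u$. Second, if $v$ is in the image of $p'$, then $p'(v)=v$, $c_{p'}(v)=1$ and $S\subseteq A_v$. Then (14) shows that $v\in A'$.

Thus $p'$ improves $u$ and has its image in $A'$. The induction hypothesis gives $\rho(\tau)\,u(\mathcal X')\le u(A')$, and (13) follows from the definition of $A'$.

*Step 2.* Integrate (13) for $\Psi=\Psi_\tau$ over $0<\tau\le1/e$. Then add (13) for $\Psi=\Psi_*$ and $\tau=1/e$. By the identity in (10), the right-hand sides add up to $w(A)$.

On the left, write $\rho_*=\rho(1/e)$ and $s=\sum_l w(v,l)$. The contribution of $v$ is

$$\begin{aligned}
\int_0^{1/e}\rho(\tau)\widehat\Psi_\tau(W(v))\,d\tau+\rho_*\widehat\Psi_*(W(v))
&=\rho_*s-\int_0^{1/e}\big(\rho_*-\rho(\tau)\big)\widehat\Psi_\tau(W(v))\,d\tau\\
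&\ge\rho_*s-es\int_0^{1/e}\big(\rho_*-\rho(\tau)\big)\,d\tau\\
&=\bar\rho\,s.
\end{aligned}$$

Here we used both parts of (10), together with $\rho(\tau)\le\rho_*$. Summing over $v$ gives $\bar\rho\,w(\mathcal X)\le w(A)$. □

**Proof of Theorem 6.** If $K(\gamma)\subseteq A$, then by Lemma 4 some $\gamma$-improving substitution has its image in $A$. Lemma 9 with $w=e^{-f}$ therefore gives (3), and Lemma 2 couples $K(\gamma)$ with $X\sim\mu_f$. To obtain the joint distribution with $\gamma$, draw $\gamma$ first, and then draw $X$ from its conditional distribution given $K(\gamma)$. □

## 4. Generalized roof duality

### 4.1. The algorithm

Let $f$ be pseudo-boolean. Draw the margins $\gamma_i=1+\xi_i$ once, and proceed as follows.

1. Construct a relaxation $g$ of the current function.
2. Compute a minimizer $z$ of $g_\gamma$, where the sum in (5) runs over the remaining variables.
3. Fix the variables labelled by $z$. Stop if $z$ labels nothing or if no variables remain. Otherwise return to 1.

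**Corollary 10.** *The partial assignment returned by the algorithm is persistent for sampling. This holds for any choice of relaxations, even if they depend on $\gamma$ and on earlier rounds.*

**Proof.** By Lemma 5, each round finds a $\gamma$-autarky of the current restriction of $f$. Applying the rounds in order and adding the inequalities (4) shows that the output is a $\gamma$-autarky of $f$. The set of its extensions therefore contains $K(\gamma)$, and Theorem 6 applies. □

From the second round on, the function being relaxed depends on the margins. This is why we need a theorem that covers all autarkies at once.

For degree at most four, Kahl and Strandmark [10] carry out step 1 with a linear program of polynomial size. It maximizes $g(\mathbf0,\mathbf0)$ over a class of relaxations that can be minimized by maximum flow. The term added in (5) is linear and vanishes at $(\mathbf0,\mathbf0)$, so the same program can be used here. A run then takes at most $n$ linear programs and $n$ maximum flow computations. Rounding the margins upward to rational numbers does not affect Corollary 10.

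Let $F$ be the set of extensions of the output. For every $\varphi:\mathbf B^n\to\mathbf R$, the coupling gives

$$\mathbf E\min_{x\in F}\varphi(x)\ \le\ \mathbf E_{\mu_f}\varphi\ \le\ \mathbf E\max_{x\in F}\varphi(x). \tag{15}$$

In particular,

$$\mathbf P(i\text{ is labelled }1)\ \le\ \mu_f(x_i=1)\ \le\ 1-\mathbf P(i\text{ is labelled }0). \tag{16}$$

Suppose that these probabilities are replaced by frequencies over $N$ independent runs. By Hoeffding's inequality, with probability at least $1-\delta$ all $2n$ bounds remain valid after being loosened by $\sqrt{\ln(2n/\delta)/(2N)}$.

**Remark 11.** Each label agrees with every minimizer of $f$. The information about $\mu_f$ lies in how often a variable is labelled. Given the output, the coupled point $X$ need not follow $\mu_f$ conditioned on $F$, so sampling the remaining variables from that conditional distribution is not justified.

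### 4.2. The number of labelled variables

A method that labels nothing is also persistent for sampling. We now show that, for a submodular relaxation, random margins cost few labels compared with a constant margin.

**Proposition 12.** *Let $g$ be a relaxation chosen independently of $\gamma$, and let $\kappa\ge2$. Let $z^\kappa$ be a fixed minimizer of (5) with all margins equal to $\kappa$, and let $J$ be the set of variables that it labels. If $z$ minimizes $g_\gamma$, then the expected number of labels of $z^\kappa$ missing from $z$ is at most $e^{2-\kappa}|J|$.*

**Proof.** Let $D\subseteq J$ index the missing labels. Comparing $z$ with $z\vee z^\kappa$, and $z^\kappa$ with $z\wedge z^\kappa$, gives

$$g(z)-g(z\vee z^\kappa)\le\frac12\sum_{i\in D}\gamma_i,\qquad g(z^\kappa)-g(z\wedge z^\kappa)\le-\frac\kappa2|D|.$$

The left-hand sides have a nonnegative sum by (B). Hence $\sum_{i\in D}(\gamma_i-\kappa)\ge0$, and

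$$|D|\le\sum_{i\in D}(\gamma_i-\kappa+1)\le\sum_{i\in J}\big(\xi_i-(\kappa-2)\big)^+ .$$

Each term of the last sum has mean $e^{2-\kappa}$. □

The bound is optimal up to a constant factor. For $f(x)=\kappa\sum_ix_i$, every method that is persistent for sampling must withhold each label $0$ with probability at least $1/(1+e^\kappa)$.

The proposition also recovers the zero-temperature theory. The least minimizer of $g$ still minimizes (5) when all margins equal a sufficiently small $\eta>0$. Applied to $\beta f$ and $\beta g$ with $\beta\eta\ge2$, the first round loses an expected fraction at most $e^{2-\beta\eta}$ of its labels.

**Remark 13.** This stability fails for general autarkies. Let $f(x)=\kappa\sum_ix_i$, plus $2\kappa$ when $\sum_ix_i$ is odd. Then $\mathbf0$ is an autarky with constant margin $\kappa$. Testing (4) at points with two ones shows that a nonempty $\gamma$-autarky must label every variable, and that it requires $\gamma_i+\gamma_j\le2\kappa$ for all $i\ne j$. For fixed $\kappa$, the probability of this tends to zero as $n$ grows.

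### 4.3. Other persistency methods

Theorem 6 does not depend on how a substitution is found. In dead-end elimination [5], it is enough to require that replacing a label of variable $i$ lowers the energy by at least $\gamma_i$ in every remaining context.

The algorithm of [14] finds substitutions that replace some labels of each variable $i$ by a test label $y_i$. Such a substitution is $\gamma$-improving for $f$ exactly when it never increases

$$f(x)-\sum_{i:\,x_i\ne y_i}\gamma_i .$$

So that algorithm can be run unchanged after modifying the unary terms. The test labelling may depend on $\gamma$. Different methods may also be combined using the same margins, since one point $X$ is consistent with all of them.

## 5. Lower bounds on the margins

A function is *pairwise* if it is a sum of terms that each depend on at most two variables.

**Theorem 14.** *Let every variable have $k+1$ labels, and let the margins be independent copies of a positive random variable $\Gamma$. Suppose that $K(\gamma)$ is persistent for sampling for every $n$ and every pairwise $f$. Then, for all real $a$,*

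$$\mathbf E\,e^{-(\Gamma-a)^+}\le\frac1{1+ke^{-a}}. \tag{17}$$

*In particular, $\mathbf P(\Gamma>a)\ge k/(k+e^a)$. If $\Gamma=c+\xi$ with $\xi$ standard exponential, then $c\ge\ln2+\ln k$.*

**Proof.** We generalize example (2). Take variables $x_0,\dots,x_m$ with labels $0,\dots,k$, and let $\nu(x)$ be the number of $j\ge1$ with $x_j\ne0$. Put

$$f(x)=\begin{cases}(a+M)\,\nu(x),&x_0=0,\\ H+a\,\nu(x),&x_0\ne0.\end{cases}$$

This function is pairwise. Let

$$Y=\sum_{j=1}^m(\gamma_j-a)^+,\qquad R=(1+ke^{-a})^m.$$

The constant substitution $x\mapsto\mathbf0$ is $\gamma$-improving if $\gamma_0+Y\le H$ and $\gamma_j\le a+M$ for all $j\ge1$. By (3), this event has probability at most $\mu_f(\mathbf0)$. The points with $x_0\ne0$ have total weight $ke^{-H}R$, so $\mu_f(\mathbf0)\le e^H/R$. Letting $M\to\infty$ gives

$$\mathbf P(\gamma_0+Y\le H)\le e^H/R\qquad\text{for all }H.$$

Choose $b$ with $\mathbf P(\Gamma\le b)>0$, and put $C=e^b/\mathbf P(\Gamma\le b)$. By independence, $\mathbf P(Y\le s)\le Ce^s/R$. Splitting the following integral at $s=\ln R$ gives

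$$\big(\mathbf E\,e^{-(\Gamma-a)^+}\big)^m=\mathbf E\,e^{-Y}=\int_0^\infty e^{-s}\,\mathbf P(Y\le s)\,ds\le\frac{1+C\ln R}{R}.$$

Taking $m$th roots and letting $m\to\infty$ proves (17).

The left-hand side of (17) is at least $\mathbf P(\Gamma\le a)$, which gives the tail bound. For $\Gamma=c+\xi$ and $a\ge c$, it equals $1-e^{c-a}/2$. Hence $e^c/2\ge ke^a/(k+e^a)$, and letting $a\to\infty$ gives $e^c\ge2k$. □

## 6. Concluding discussion

*Open problems.* Theorems 6 and 14 place the best constant in (7) between $\ln2$ and $1$, and we have not determined it. A second problem is to make the coupling constructive. In minimization, persistency leaves a smaller problem of the same type. For sampling, we do not know whether the unlabelled variables can be completed efficiently, even when they form small components. Finally, our results are theoretical, and the width of the intervals (16) on application problems remains to be measured.

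*Summary.* Persistency extends from minimizers to exact Gibbs samples when the improving substitutions meet independent, shifted exponential margins. The margins do not grow with the number of variables or with the degree of the energy. For generalized roof duality they amount to one linear term in the relaxation, and the relaxations may still be chosen adaptively from round to round.
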